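\documentclass[letterpaper,10pt,conference]{ieeeconf}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,mathtools}
\usepackage{algorithm}
\usepackage{algpseudocode}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\longthmtitle}[1]{\mbox{}\emph{(#1):}}
\newcommand{\U}{\mathcal U}
\newcommand{\B}{\mathcal B}
\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\newcommand{\Sh}{\mathsf S}

\usepackage[hidelinks]{hyperref}

\begin{document}

\title{\LARGE \bf Shared Functional Observers for Output-Feedback Safety:\\
Factor Allocation at the Optimal Worst-Case Order}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
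This paper considers a single linear functional observer that supplies all $p$ functionals of a high-order control barrier function (HOCBF) safety filter, for a linear system with affine constraints. Unobservable dynamics force a factor of the error polynomial, and we ask at what order the other poles become free. Merge the observability indices of the output, each reduced by one, with those of the unobservable dynamics seen by the functionals, and let $\nu^\star$ be the sum of the $p$ largest entries. Every monic multiple of the forced factor of degree at least $\nu^\star$ is realizable, except that, for an explicit family of indices, one free pole may have to be real at degree $\nu^\star$. Both the threshold and the exception are exact in the worst case over functionals with the same unobservable part. The case $p=1$ is the allocation theorem of Mousavi, Mestres, and Ames. At degree $\nu^\star-1$, deciding realizability is NP-hard for two functionals and two outputs. Finally, for rational data and relative degrees at most $r$, we compute in polynomial time HOCBF gains that minimize the degree of the forced factor within a ratio $r+1$. Any smaller ratio would carry over to vertex cover in $(r+1)$-uniform hypergraphs.
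\end{abstract}

\section{Introduction}

A safety filter modifies a nominal input so that the state respects given constraints. Control barrier functions turn each constraint into an inequality on the input \cite{Ames17}, and their high-order versions (HOCBFs) do so for any relative degree \cite{Nguyen16,Xiao19}. For a linear system with $p$ affine constraints, these inequalities involve the state through $p$ linear functionals, which an output-feedback filter must estimate. The functionals belong to one plant, so separate estimators tend to reproduce the same dynamics several times. This leads to the question studied here: how many states does a common estimator need, and which of its poles can the designer choose?

Mousavi, Mestres, and Ames \cite{MMA26} treat one constraint at a time. Their allocation theorem \cite[Thm.~5]{MMA26} states that the error polynomial of the $i$th scalar observer must contain a factor $\mu_i^{\rm rem}$, formed by the unobservable modes that the HOCBF gains leave uncancelled. It also states that this is the only restriction once the order reaches $\kappa_C$, the observability index minus one. The resulting bank of observers has $\sum_i\max\{\deg\mu_i^{\rm rem},\kappa_C\}$ states. Shared observers are left there as future work.

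Sharing is well studied when no unobservable mode reaches the functionals. For observable plants, Luenberger's order $\kappa_C$ for one functional \cite{Luenberger66} extends to the sum of the $p$ largest observability indices, each reduced by one; see Tsui \cite{Tsui85,Tsui98}. Roman and Bullock \cite{Roman75} related the design to partial realization, an idea that we also use. Recently, Fernando \cite{Fernando26} computed the least order of a pole-assignable observer whose augmented functional is fixed before the poles are chosen. That order is specific to the given functionals and can lie below the index bound, but it requires functional observability.

When unobservable modes do reach the functionals, convergent observers exist under functional detectability \cite{Darouach23}. The behavioral theory shows that the error dynamics must contain the hidden dynamics \cite{Valcher99,Trumpf14}, and Fuhrmann and Trumpf \cite{Fuhrmann06} extend Rosenbrock's theorem to spectral assignment through observability subspaces. To our knowledge, these works do not determine how far the states forced by hidden modes can also serve to estimate the observable part of several functionals.

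We settle this question, in the worst case over the observable part, for linear time-invariant plants and observers. First, we extend the allocation theorem to any number of functionals (Theorem~\ref{thm:main}). The threshold is the sum of the $p$ largest entries of two merged index lists, and we classify the indices for which a real free pole can be necessary at the threshold. Second, we show that realizability below the threshold is a linear condition for one functional or one output, whereas it is NP-hard one order below the threshold for two of each (Theorem~\ref{thm:hard}). Third, we select the gains of all constraints jointly, approximating the least number of forced poles within the largest relative degree plus one, and give a matching reduction from hypergraph vertex cover (Theorem~\ref{thm:gains}).

\section{Problem Formulation}
\label{sec:problem}

This section defines shared observers and the two index lists that govern their order.

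\emph{Notation:}
We write $t_+:=\max\{t,0\}$, $|\mathcal T|$ for the size of a set, and $M_{i,:}$ for row $i$ of a matrix. Polynomials have real coefficients, and $\mu\mid\beta$ means that $\mu$ divides $\beta$. The index $l$ is always a nonnegative integer. Empty matrices are allowed and have characteristic polynomial $1$.

\subsection{HOCBF Functionals and Shared Observers}

The plant is
\begin{equation}
    \dot x=Ax+Bu,\qquad y=Cx,
    \label{eq:system}
\end{equation}
with $x\in\mathbb R^n$ and $y\in\mathbb R^q$. After redundant outputs are removed, $C$ has full row rank $q\geq1$. For $i=1,\ldots,p$, the constraint $h_i(x)=f_i^\top x+d_i\geq0$ has relative degree $r_i$. Positive gains $\boldsymbol\alpha=(\alpha_{ij})$ define $\phi_i(s):=\prod_{j=1}^{r_i}(s+\alpha_{ij})$. The HOCBF conditions $\phi_i(d/dt)h_i\geq0$ read
\begin{equation}
    z+Du+b_\phi\geq0,\qquad z:=Lx,
    \label{eq:hocbf}
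\end{equation}
where $L_{i,:}=f_i^\top\phi_i(A)$, $D_{i,:}=f_i^\top A^{r_i-1}B$, and $[b_\phi]_i=d_i\phi_i(0)$.

A \emph{shared observer} of order $\nu$ is a system
\[
    \dot\eta=N\eta+Jy+Gu,\qquad \hat z=R\eta+Ey,
\]
with $\eta\in\mathbb R^\nu$ and $\hat z\in\mathbb R^p$, such that, for some matrix $T$,
\begin{equation}
    TA=NT+JC,\quad G=TB,\quad L=RT+EC.
    \label{eq:embedding}
\end{equation}
Then $\varepsilon:=Tx-\eta$ satisfies $\dot\varepsilon=N\varepsilon$ and $z-\hat z=R\varepsilon$. The bank in \cite{MMA26} corresponds to block-diagonal $N$ and $R$.

\begin{definition}\longthmtitle{Realizable error polynomial}
A monic polynomial $\beta$ is \emph{realizable} for $L$ if \eqref{eq:embedding} has a real solution with $\det(sI-N)=\beta$.
\end{definition}

The safety argument of \cite[Props.~2 and~3]{MMA26} applies to shared observers. If $\varepsilon(0)^\top P\varepsilon(0)\leq\bar V_0$ with $P\succ0$, then
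\[
    |z_i-\hat z_i|\leq\rho_i(t):=\bar V_0^{1/2}\,\|R_{i,:}e^{Nt}P^{-1/2}\|,
\]
so $\hat z+Du+b_\phi\geq\rho$ implies \eqref{eq:hocbf}. As in \cite{MMA26}, safety then requires an initial state in the HOCBF admissible set and a feasible, locally Lipschitz filter. Our results concern the observer.

\subsection{Observable and Unobservable Indices}
\label{subsec:indices}

Let $\U$ be the unobservable subspace of $(C,A)$. Denote the observability indices of $(C,A)$ by $\kappa_1+1,\ldots,\kappa_q+1$, so that $\kappa_C=\max_j\kappa_j$. The dual Brunovsk\'y form \cite{Brunovsky70} on $\mathbb R^n/\U$ gives vectors $v_1,\ldots,v_q$ such that $CA^lv_j=0$ for $l<\kappa_j$, and the vectors $A^lv_j$, $l\leq\kappa_j$, are a basis of a complement of $\U$. Counting dimensions,
\begin{equation}
    \ker C=\U\oplus\operatorname{span}\{A^lv_j:l<\kappa_j,\ 1\leq j\leq q\}.
    \label{eq:kerC}
\end{equation}

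Let the columns of $V$ be a basis of $\U$, write $AV=VA_\U$, and set $L_\U:=LV$. Scan the rows of $L_\U$, then those of $L_\U A_\U$, and so on. Let $\sigma_i$ be the least $l$ for which $[L_\U]_{i,:}A_\U^l$ is a linear combination of the rows that precede it. These $p$ dependences form the rows of a $p\times p$ polynomial matrix $M(s)=\sum_lM_ls^l$ with
\begin{equation}
    \textstyle\sum_lM_lL_\U A_\U^l=0.
    \label{eq:M}
\end{equation}
The $\sigma_i$ are the observability indices of $(L_\U,A_\U)$, zeros included. The span $\mathcal W$ of all scanned rows has dimension $\sum_i\sigma_i$.

\begin{definition}\longthmtitle{Forced factor and threshold}
The \emph{forced factor} $\mu$ is the characteristic polynomial of right multiplication by $A_\U$ on $\mathcal W$. The \emph{threshold} $\nu^\star$ is the sum of the $p$ largest entries of
\begin{equation}
    (\sigma_1,\ldots,\sigma_p,\kappa_1,\ldots,\kappa_q),
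    \label{eq:list}
\end{equation}
counted with repetition, and $\theta^\star$ is the $p$th largest entry.
\end{definition}

Applied to row $i$ of $L$ alone, this construction returns the polynomial $\mu_i^{\rm rem}$ of \cite[Lem.~4]{MMA26} and the threshold $\max\{\deg\mu_i^{\rm rem},\kappa_C\}$.

\subsection{Shared Allocation Problem}

\begin{problem}
Given $(A,C)$ and $L_\U$, find all polynomials that are realizable whatever the values of $L$ outside $\U$. Then choose the gains of all constraints so that $\deg\mu$ is small.
\end{problem}

\section{Partial Realization with Prescribed Poles}
\label{sec:realization}

This section separates the forced factor from the observer and solves the interpolation problem that remains.

\subsection{Removal of the Forced Factor}

Let $\Sh$ be the shift $(\Sh w)(l)=w(l+1)$ on $\mathbb R^p$-valued sequences. By a \emph{behavior} we mean a finite-dimensional $\Sh$-invariant space $\B$ of such sequences, and $\chi(\B)$ is the characteristic polynomial of $\Sh$ on $\B$. A matrix pair $(H,F)$ defines the behavior $\B(H,F)$ of all sequences $(HF^lg)_l$. Its polynomial is that of the observable part of $(H,F)$, and hence divides $\det(sI-F)$. Every behavior arises from an observable pair, namely evaluation at $l=0$ and the shift.

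Call a $p\times p$ polynomial matrix \emph{normalized} if its matrix of leading row coefficients is unit lower triangular. The matrix $M$ is normalized, with row degrees $\sigma_i$.

\begin{lemma}\longthmtitle{Filtering of behaviors}
\label{lem:filter}
Let $X$ be normalized with row degrees $\delta_i$, and let $\mathcal K:=\ker X(\Sh)$.
\begin{enumerate}
\item The map $X(\Sh)$ is onto and $\dim\mathcal K=\sum_i\delta_i$. The behaviors containing $\mathcal K$ are exactly the preimages $\B=X(\Sh)^{-1}\mathcal G$ of behaviors $\mathcal G$, and $\chi(\B)=\chi(\mathcal K)\chi(\mathcal G)$.
\item Let $t_1,\ldots,t_p$ be integers with $t_i=t_k$ whenever $X_{ik}\neq0$, and let $w$ be a sequence. Some element of $X(\Sh)^{-1}\mathcal G$ agrees with $w$ in each component $i$ for $l<t_i$ if and only if some element of $\mathcal G$ agrees with $X(\Sh)w$ in each component $i$ for $l<t_i-\delta_i$.
\item For every behavior $\B$ and monic $\pi$, some behavior containing $\B$ has polynomial $\pi\chi(\B)$.
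\end{enumerate}
\end{lemma}

\begin{proof}
Order the entries of a sequence by time and then by component. Component $i$ of $X(\Sh)w=\omega$ at time $l$ expresses $w_i(l+\delta_i)$ through $\omega_i(l)$ and earlier entries of $w$. Hence $\omega$ and the initial values $w_i(l)$, $l<\delta_i$, can be chosen freely and determine $w$. Since $X(\Sh)$ commutes with $\Sh$ and induces an isomorphism $\B/\mathcal K\to\mathcal G$, part~1 follows.

If $w_i(l)=0$ for all $i$ and $l<t_i$, then $\omega_i(l)=0$ for $l<t_i-\delta_i$. Conversely, if $\omega$ has this property, the recursion shows that the solution with zero initial values has $w_i(l)=0$ for $l<t_i$. Applying both facts to differences of sequences gives part~2.

For part~3, write $\B=\B(H,F)$ and apply the scan of Section~\ref{subsec:indices} to $(H,F)$. It gives a normalized $X'$ with $\B\subseteq\ker X'(\Sh)$. Both spaces have dimension equal to the sum of the row degrees, so they coincide. Now take the preimage under $X'(\Sh)$ of any behavior with polynomial $\pi$.
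\end{proof}

The last argument also shows that
\begin{equation}
    \ker M(\Sh)=\B(L_\U,A_\U),\qquad \chi(\ker M(\Sh))=\mu.
    \label{eq:kerM}
\end{equation}

\begin{definition}\longthmtitle{Arrays and fitting polynomials}
An \emph{array} with integer row weights $\sigma_i$ and column weights $\kappa_j$ is a finite family of reals $\xi_{ij}(l)$, $l<\kappa_j-\sigma_i$. A monic polynomial $\gamma$ \emph{fits} $\xi$ if there are a real matrix $F$ with $\det(sI-F)=\gamma$, real rows $H_i$, and real columns $g_j$ such that
\[
    H_iF^lg_j=\xi_{ij}(l),\qquad l<\kappa_j-\sigma_i.
\]
\end{definition}

We use three elementary facts. If $\gamma$ fits $\xi$ and $\gamma'$ fits $\xi'$, a direct sum shows that $\gamma\gamma'$ fits $\xi+\xi'$; in particular, monic multiples of $\gamma$ fit $\xi$. Zero rows and columns can be deleted. Finally, $\gamma$ fits $\xi$ exactly when it fits the transposed array, whose row weights are $-\kappa_j$ and whose column weights are $-\sigma_i$.

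Set $w_j(l):=LA^lv_j$. The \emph{array of $L$} is
\begin{equation}
    \xi_{ij}(l):=[M(\Sh)w_j]_i(l),\qquad l<\kappa_j-\sigma_i.
    \label{eq:array}
\end{equation}

\begin{proposition}\longthmtitle{Realizability at every order}
\label{prop:reduction}
A monic $\beta$ is realizable for $L$ if and only if $\beta=\mu\gamma$, where $\gamma$ fits \eqref{eq:array}. In that case $(R,N)$ can be chosen observable. Moreover, every array with these weights is the array of some $L'$ with $L'V=LV$.
\end{proposition}

\begin{proof}
Matrices $J,G,E$ satisfying \eqref{eq:embedding} exist exactly when
\begin{equation}
    TAv=NTv,\quad Lv=RTv,\qquad v\in\ker C.
    \label{eq:onker}
\end{equation}
Suppose that this holds. By \eqref{eq:kerC}, $LA^lv=RN^lTv$ for $v\in\U$ and all $l$, and $w_j(l)=RN^lTv_j$ for $l<\kappa_j$. Thus $\B(R,N)$ contains $\ker M(\Sh)$ and, for each $j$, a sequence that agrees with $w_j$ for $l<\kappa_j$. Apply Lemma~\ref{lem:filter} with $X=M$ and $t_i=\kappa_j$. The behavior $\mathcal G:=M(\Sh)\B(R,N)$ contains an extension of every column of $\xi$, so $\chi(\mathcal G)$ fits $\xi$. Also,
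\begin{equation}
    \mu\,\chi(\mathcal G)=\chi(\B(R,N))\mid\beta.
    \label{eq:divides}
\end{equation}
Hence $\beta/\mu$ is a polynomial that fits $\xi$.

Conversely, let $\gamma$ fit $\xi$ through $(H,F)$. By Lemma~\ref{lem:filter}, $M(\Sh)^{-1}\B(H,F)$ lies in a behavior $\B$ with $\chi(\B)=\mu\gamma$, and it contains sequences $\bar w_j$ that agree with $w_j$ for $l<\kappa_j$. Let $N$ be the shift on $\B$ and $R$ the evaluation at $0$; this pair is observable. Define $T:\mathbb R^n\to\B$ by
\[
    Tv:=(LA^lv)_l\ \ (v\in\U),\qquad
    TA^lv_j:=\Sh^l\bar w_j\ \ (l\leq\kappa_j).
\]
The first formula takes values in $\B$ by \eqref{eq:kerM}. Both identities in \eqref{eq:onker} hold on each summand of \eqref{eq:kerC}.

For the last claim, extend column $j$ of a given array by zeros to a sequence $\omega_j$, and solve $M(\Sh)w_j'=\omega_j$. Set $L':=L$ on $\U$ and $L'A^lv_j:=w_j'(l)$ for $l\leq\kappa_j$. Then $M$ is unchanged, and \eqref{eq:array} returns the given array.
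\end{proof}

\subsection{Polynomials That Fit Every Array}

Fix weights and an integer \emph{level} $\theta$. Define
\begin{align*}
    \I_-&:=\{i:\sigma_i<\theta\},& \I_0&:=\{i:\sigma_i=\theta\},\\
    \J_+&:=\{j:\kappa_j>\theta\},& \J_0&:=\{j:\kappa_j=\theta\},\\
    a&:=\textstyle\sum_j(\kappa_j-\theta)_+,&
    b&:=\textstyle\sum_i(\theta-\sigma_i)_+.
\end{align*}
We will use $b$ poles to raise the row weights to $\theta$ and $a$ poles to lower the column weights to $\theta$, after which no entry is left. If $a$ and $b$ are odd and all poles are nonreal, one conjugate pair has to serve both sides. The next definition describes when this can fail.

\begin{definition}\longthmtitle{Obstructed level}
\label{def:obstructed}
The columns are \emph{tight} at $\theta$ if one of the following holds:
\begin{itemize}
\item[(C1)] $|\J_+|\leq|\I_0|$;
\item[(C2)] $|\J_+|=|\I_0|+1$ is even, exactly one $\kappa_j$ exceeds $\theta+1$, and some $\sigma_i$ equals $\theta+1$.
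\end{itemize}
The rows are \emph{tight} at $\theta$ if one of the following holds:
\begin{itemize}
\item[(R1)] $|\I_-|\leq|\J_0|$;
\item[(R2)] $|\I_-|=|\J_0|+1$ is even, exactly one $\sigma_i$ is below $\theta-1$, and some $\kappa_j$ equals $\theta-1$.
\end{itemize}
The level $\theta$ is \emph{obstructed} if $a$ and $b$ are odd and both the rows and the columns are tight.
\end{definition}

Transposition, with $\theta$ replaced by $-\theta$, exchanges $a$ with $b$ and (C1), (C2) with (R1), (R2).

\begin{proposition}\longthmtitle{Fitting with prescribed poles}
\label{prop:upper}
A monic $\gamma$ with $\deg\gamma\geq a+b$ fits every array, except possibly when $\deg\gamma=a+b$, $\gamma$ has no real root, and $\theta$ is obstructed.
\end{proposition}

\begin{proof}
We describe two \emph{moves}, each of which spends a monic factor $\pi$ of $\gamma$. In the first, $X$ is the identity with one diagonal entry replaced by $\pi$. In the second, $\pi$ is quadratic with companion matrix $F_\pi$, and $X$ is the identity except for a block $sI_2-F_\pi$ on two rows of equal weight. In both cases $X$ is normalized and $\chi(\ker X(\Sh))=\pi$.

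Applying $X(\Sh)$ to each column of $\xi$ gives an array $\xi'$. The first move raises one row weight by $\deg\pi$, and the second raises two row weights by one. All other rows are unchanged. By Lemma~\ref{lem:filter} with $t_i=\kappa_j-\sigma_i$, if $\gamma/\pi$ fits $\xi'$, then $\gamma$ fits $\xi$. The transposed moves lower column weights.

\emph{Step 1: Splitting $\gamma$.}
If $b\geq2$, either some row has weight at most $\theta-2$, or two rows have weight $\theta-1$. Any quadratic therefore reduces $b$ by two. If $b=1$, any nonconstant factor reduces it to zero. Thus any monic polynomial of degree at least $b$ suffices to reach $b=0$, and likewise for $a$. An array with $a=b=0$ has no entries. Hence $\gamma$ fits $\xi$ whenever $\gamma=\gamma_1\gamma_2$ with $\deg\gamma_1\geq b$ and $\deg\gamma_2\geq a$.

A real polynomial has a real factor of every even degree up to its own. The factorization therefore exists if $a$ or $b$ is even, or if $\deg\gamma>a+b$. It also exists if $\gamma$ has a real root.

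It remains to treat the case in which $a$ and $b$ are odd, $\gamma$ is a product of $(a+b)/2$ irreducible quadratics, and $\theta$ is not obstructed. After transposition if necessary, the columns are not tight. We argue by induction on $a+b$, over all weights and levels.

\emph{Step 2: A single row or column.}
If $|\J_+|=1$ and $a\geq3$, lower that column by two. If $|\I_-|=1$ and $b\geq3$, raise that row by two. In either case the columns are still not tight, and the induction hypothesis applies. We may thus assume
\begin{equation}
    (a=1\text{ or }|\J_+|\geq2)\ \text{ and }\ (b=1\text{ or }|\I_-|\geq2).
    \label{eq:two}
\end{equation}
Call the subarray on $\I_-\times\J_+$ the \emph{core}.

\emph{Step 3: Zero core.}
No entry has both $i\notin\I_-$ and $j\notin\J_+$. If the core vanishes, $\xi$ is therefore the sum of its subarray $\xi^1$ with $i\in\I_-$, $j\notin\J_+$, and its subarray $\xi^2$ with $i\notin\I_-$, $j\in\J_+$. Write $\gamma=\gamma_1\gamma_2$ with even degrees $b+1$ and $a-1$. By Step~1, $\gamma_1$ fits $\xi^1$.

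For $\xi^2$, use the level $\theta+1$. Its sums are $a'=a-|\J_+|$ and $b'=|\I_0|$. Since (C1) fails, $a'+b'\leq a-1$. By induction, $\gamma_2$ fits $\xi^2$ unless $|\J_+|=|\I_0|+1$ and $\theta+1$ is obstructed for $\xi^2$.

Suppose that both hold. Then $b'=|\I_0|$ is odd. The array $\xi^2$ has no column of weight $\theta$, so its rows satisfy (R1). This means that at least $|\I_0|$ columns have weight $\theta+1$. At most one column then exceeds $\theta+1$, and exactly one does because $a'$ is odd. The columns of $\xi^2$ must consequently satisfy (C1), so some row has weight $\theta+1$. These conclusions are (C2) for $\xi$ at $\theta$, a contradiction. Hence $\gamma$ fits $\xi$.

\emph{Step 4: Nonzero core.}
For $k\neq i$ and $0\leq d\leq\sigma_i-\sigma_k$, consider the row operation
\[
    \xi_{ij}(l)\leftarrow\xi_{ij}(l)+\xi_{kj}(l+d)\quad\text{for all }j,l.
\]
It corresponds to $H_i\leftarrow H_i+H_kF^d$ and is invertible, so it preserves the fitting polynomials. Any row $i$ of largest weight in $\I_-$ can be made nonzero in the core in this way. Indeed, if it vanishes there and $\xi_{kj}(l_0)\neq0$ is a core entry, take $d=\min\{l_0,\sigma_i-\sigma_k\}$. Then $l_0-d<\kappa_j-\sigma_i$, and the new entry $\xi_{ij}(l_0-d)$ is nonzero.

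Suppose that $b\geq3$, so $|\I_-|\geq2$ by \eqref{eq:two}. While some row has weight at most $\theta-3$, make a row of largest weight in $\I_-$ nonzero in the core. A different row has weight at most $\theta-3$; raise it by two. This keeps $\I_-$ fixed and the core nonzero.

Eventually all weights in $\I_-$ are $\theta-1$ or $\theta-2$, and an odd number equal $\theta-1$. Make one row of weight $\theta-1$ nonzero in the core. Raise the other rows of $\I_-$ to $\theta$ with quadratics, singly or in pairs. Now $b=1$ and the core is nonzero. The transposed procedure then gives $a=1$ with a nonzero core, and one quadratic $\pi$ remains.

Relabel so that $\I_-=\J_+=\{1\}$. The only entries are $\xi_{11}(0)$ and $\xi_{11}(1)$, which are not both zero, together with $\xi_{1j}(0)$ for $j\in\J_0$ and $\xi_{i1}(0)$ for $i\in\I_0$. Let $F$ be the companion matrix of $\pi$ with first row $[\,0\ 1\,]$, and set
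\[
    H_1=[\,1\ 0\,],\quad
    g_1=\begin{bmatrix}\xi_{11}(0)\\ \xi_{11}(1)\end{bmatrix},\quad
    g_j=\begin{bmatrix}\xi_{1j}(0)\\ 0\end{bmatrix}
\]
for $j\in\J_0$. Since $g_1\neq0$, for each $i\in\I_0$ there is a row $H_i$ with $H_ig_1=\xi_{i1}(0)$. Thus $\pi$ fits the remaining array.
\end{proof}

\subsection{Extremal Arrays}

A \emph{matching} $\mathcal M$ is a set of pairs $(i,j)$ with $\kappa_j>\sigma_i$ in which no row or column is repeated. Let $\xi^{\mathcal M}$ be the array with $\xi_{ij}(\kappa_j-\sigma_i-1)=1$ for $(i,j)\in\mathcal M$ and all other entries zero.

\begin{proposition}\longthmtitle{Degree and parity obstructions}
\label{prop:lower}
\leavevmode
\begin{enumerate}
\item Every polynomial that fits $\xi^{\mathcal M}$ has degree at least $\sum_{(i,j)\in\mathcal M}(\kappa_j-\sigma_i)$.
\item If $\theta$ is obstructed, there is a matching $\mathcal M$ such that every polynomial of degree $a+b$ that fits $\xi^{\mathcal M}$ has a real root.
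\end{enumerate}
\end{proposition}

\begin{proof}
Consider a fit of $\xi^{\mathcal M}$. For $(i,j)\in\mathcal M$ and $\sigma_i\leq\tau<\kappa_j$, form the row $H_iF^{\tau-\sigma_i}$, labeled $(i,\tau)$, and the column $F^{\kappa_j-1-\tau}g_j$, labeled $(j,\tau)$. For $\tau'\leq\tau$, the product of any row $(i,\tau')$ with any column $(j,\tau)$ is the entry
\[
    \xi_{ij}\bigl(\kappa_j-\sigma_i-1-(\tau-\tau')\bigr).
\]
It equals one if $\tau'=\tau$ and $(i,j)\in\mathcal M$, and zero otherwise. Ordered by $\tau$, the matrix of products is unit triangular. Both families are therefore linearly independent, which proves part~1.

Now let $\theta$ be obstructed. Under (C1), match $\J_+$ into $\I_0$. Under (C2), match the $|\I_0|$ columns of weight $\theta+1$ with $\I_0$, and match the remaining column $j_0\in\J_+$ with a row of weight $\theta+1$. Match the rows of $\I_-$ by the transposed rule. The first rule uses rows outside $\I_-$ and the second uses columns outside $\J_+$. Their union $\mathcal M$ is thus a matching, and $\xi^{\mathcal M}$ vanishes on $\I_-\times\J_+$.

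Suppose that a fit has $F$ of size $a+b$ with no real eigenvalue. Every real $F$-invariant subspace then has even dimension. Define
\begin{align*}
    \mathcal X&:=\operatorname{span}\{F^lg_j:j\in\J_+,\ l<\kappa_j-\theta\},\\
    \mathcal Y&:=\operatorname{span}\{H_iF^l:i\in\I_-,\ l<\theta-\sigma_i\}.
\end{align*}
Under (C1), the independence just proved gives $\dim\mathcal X=a$.

Under (C2), the number $a_0:=\kappa_{j_0}-\theta=a-|\I_0|$ is even. The cyclic subspace generated by $g_{j_0}$ has dimension at least $a_0-1$ by the same independence, and hence at least $a_0$ by parity. The vectors $F^lg_{j_0}$, $l<a_0$, are therefore independent. They are annihilated by the rows $H_i$, $i\in\I_0$, whose products with the other $g_j$, $j\in\J_+$, form a permutation matrix. So again $\dim\mathcal X=a$. By transposition, $\dim\mathcal Y=b$.

Since $\xi^{\mathcal M}$ vanishes on $\I_-\times\J_+$, the space $\mathcal Y$ annihilates both $\mathcal X$ and $F\mathcal X$. The common kernel of $\mathcal Y$ has dimension $a$, so it equals $\mathcal X$. Thus $F\mathcal X\subseteq\mathcal X$, which is impossible because $a$ is odd.
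\end{proof}

\section{Co-Design of Gains and a Shared Observer}
\label{sec:codesign}

This section applies the preceding results to fixed gains, examines orders below the threshold, and then selects the gains.

\subsection{Shared Factor Allocation}

Call the indices \eqref{eq:list} \emph{exceptional} if the level $\theta^\star$ is obstructed. In that case $\I_-$, $\I_0$, $\J_+$, and $\J_0$ are all nonempty, so neither index list is constant. In particular, the indices are never exceptional if $p=1$, $q=1$, $\mu=1$, or $\kappa_C=0$. The main result follows.

\begin{theorem}\longthmtitle{Shared unobservable-factor allocation}
\label{thm:main}
Fix the gains, and hence $L$.
\begin{enumerate}
\item Every realizable polynomial is divisible by $\mu$.
\item Let $\beta$ be a monic multiple of $\mu$ with $\deg\beta\geq\nu^\star$. If $\deg\beta=\nu^\star$ and the indices are exceptional, assume also that $\beta/\mu$ has a real root. Then $\beta$ is realizable, with $(R,N)$ observable.
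\item There is an $L'$ with $L'V=LV$ that has no shared observer of order below $\nu^\star$, whatever its poles. If the indices are exceptional, there is also an $L'$ with $L'V=LV$ such that $\beta/\mu$ has a real root for every realizable $\beta$ of degree $\nu^\star$.
\end{enumerate}
Consequently, the polynomials in part~2 are exactly those that are realizable for every $L'$ with $L'V=LV$.
\end{theorem}

\begin{proof}
Part~1 is contained in Proposition~\ref{prop:reduction}. At the level $\theta=\theta^\star$, the identity $\sigma+(\theta-\sigma)_+=\theta+(\sigma-\theta)_+$ gives
\begin{align*}
    \deg\mu+a+b
    &=p\theta+\textstyle\sum_i(\sigma_i-\theta)_++\sum_j(\kappa_j-\theta)_+\\
    &=\nu^\star.
\end{align*}
Part~2 now follows from Propositions~\ref{prop:reduction} and~\ref{prop:upper}.

For part~3, select $p$ largest entries of \eqref{eq:list}. There are as many selected $\kappa_j$ as unselected $\sigma_i$. Pair them in any way. Each pair has $\kappa_j\geq\sigma_i$, and discarding the ties leaves a matching with
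\[
    \textstyle\sum_{(i,j)\in\mathcal M}(\kappa_j-\sigma_i)=\nu^\star-\deg\mu.
\]
By Proposition~\ref{prop:reduction}, $\xi^{\mathcal M}$ is the array of some $L'$ with $L'V=LV$. Part~1 of Proposition~\ref{prop:lower} gives the order bound. Its part~2 gives the exceptional case in the same way. The final statement holds because $\mu$ and \eqref{eq:list} depend on $L$ only through $LV$.
\end{proof}

Part~1 is a form of the internal model principle of \cite{Trumpf14}; the contribution lies in parts~2 and~3. For $p=1$, parts~1 and~2 are \cite[Thm.~5]{MMA26}. For $\mu=1$, the threshold is the classical order of \cite{Tsui85}, namely the sum $K$ of the $\min\{p,q\}$ largest $\kappa_j$. In general, since $\sigma_i\leq\deg\mu_i^{\rm rem}$,
\begin{equation}
    \nu^\star\leq\deg\mu+K,\quad
    \nu^\star\leq\textstyle\sum_i\max\{\deg\mu_i^{\rm rem},\kappa_C\}.
    \label{eq:compare}
\end{equation}

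Both gaps can be large. Let $q=p$ and $\kappa_j=k$ for all $j$, let $A_\U$ have size $pk$ and distinct real eigenvalues, and let $L_\U$ be generic. Then $\sigma_i=k$ and $\deg\mu_i^{\rm rem}=pk$. Every bank of scalar observers needs $p^2k$ states, and $\deg\mu+K=2pk$. In contrast, $\nu^\star=pk=\deg\mu$, so the forced states alone suffice.

The matrices $L'$ in part~3 are also HOCBF matrices, for a suitable input matrix. Adding rows of $C$ makes every row of $L'$ nonzero without affecting realizability. One can then take $B=I_n$, $r_i=1$, a common gain $\alpha>0$ with $A+\alpha I$ invertible, and $f_i^\top=L'_{i,:}(A+\alpha I)^{-1}$. For a particular $L$, orders below $\nu^\star$ may be possible.

Say that an observer has \emph{rate} $\lambda$ if $e^{\lambda t}\|Re^{Nt}\|$ is bounded for $t\geq0$. Let $\Gamma:=\min\{-\operatorname{Re}\zeta:\mu(\zeta)=0\}$, with $\Gamma=+\infty$ if $\mu=1$.

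\begin{corollary}\longthmtitle{Shared estimation rate}
If $\mu$ is Hurwitz, every rate $0\leq\lambda<\Gamma$ is attained at order $\nu^\star$. No shared observer has a rate above $\Gamma$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to $\beta=\mu\cdot(s+\lambda+1)^{\nu^\star-\deg\mu}$. In the exceptional case the exponent is $a+b\geq2$, so $\beta/\mu$ has a real root. Conversely, by \eqref{eq:divides}, every root of $\mu$ is an eigenvalue of the observable part of $(R,N)$.
\end{proof}

Since a bank is itself a shared observer, reducing the order to $\nu^\star$ does not lower the rate limit for the error vector.

\subsection{Allocation Below the Threshold}

Below $\nu^\star$, realizability depends on the entries of the array. For one functional or one output, this dependence is linear.

\begin{corollary}\longthmtitle{One functional or one output}
\label{cor:scalar}
Let $\min\{p,q\}=1$, and let $\gamma=\sum_{k=0}^d\gamma_ks^k$ be monic of degree $d$. Then $\mu\gamma$ is realizable if and only if, for all $i,j$,
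\begin{equation}
    \textstyle\sum_{k=0}^d\gamma_k\,\xi_{ij}(l+k)=0,\qquad l<\kappa_j-\sigma_i-d.
    \label{eq:recurrence}
\end{equation}
All monic multiples of $\mu$ of degree $\deg\mu+d$ are realizable if and only if $d\geq\kappa_j-\sigma_i$ whenever $\xi_{ij}\neq0$.
\end{corollary}

\begin{proof}
Necessity of \eqref{eq:recurrence} follows from the Cayley--Hamilton theorem. If $p=1$ and \eqref{eq:recurrence} holds, each $\xi_{1j}$ extends to an element of $\ker\gamma(\Sh)$, so $\gamma$ fits $\xi$. The case $q=1$ follows by transposition. If \eqref{eq:recurrence} holds for all monic $\gamma$ of degree $d$, then by linearity it holds for $1,s,\ldots,s^d$. This says that $\xi_{ij}=0$ whenever $\kappa_j-\sigma_i>d$. The converse is immediate.
\end{proof}

For $p=1$, condition \eqref{eq:recurrence} is a coordinate form of the known test recalled in \cite[Prop.~1]{MMA26}. It shows that $\kappa_C$ in the scalar allocation theorem can be replaced by the largest $\kappa_j$ with $\xi_{1j}\neq0$. With two functionals and two outputs, no efficient test exists unless $\mathrm P=\mathrm{NP}$.

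\begin{theorem}\longthmtitle{Hardness one order below the threshold}
\label{thm:hard}
Given binary-encoded rational matrices $A,C,L$ with $p=q=2$, and a monic $\beta$ of degree $\nu^\star-1$ with negative integer roots, it is NP-hard to decide whether $\beta$ is realizable.
\end{theorem}

\begin{proof}
We reduce from exact cover by 3-sets, which is NP-complete \cite{Garey79}. Given distinct triples $\Omega_1,\ldots,\Omega_k\subseteq\{1,\ldots,3d\}$ with $k>d\geq1$, it asks whether $d$ of them cover the ground set. Put
\[
    \lambda_t:=\textstyle\sum_{v\in\Omega_t}(d+1)^v,\qquad
    \Lambda:=\sum_{v=1}^{3d}(d+1)^v.
\]
A sum of $d$ of the distinct integers $\lambda_t$ has no carries in base $d+1$. A cover therefore exists exactly when some $d$ of them sum to $\Lambda$.

Let $A$ be block diagonal, with two integrator chains of lengths $k+2$ and $k-d+1$, whose ends are measured, and an unmeasured companion block for $\mu=(s+1)^{k-d}$. Let the first row of $L_\U$ be zero and the second observe this block. Then
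\[
    (\sigma_1,\sigma_2)=(0,k-d),\quad(\kappa_1,\kappa_2)=(k+1,k-d),
\]
and $\nu^\star=2k-d+1$. Prescribe $\xi_{11}=0$ and
\[
    \xi_{12}=(0,\ldots,0,1),\qquad \xi_{21}=(0,\ldots,0,1,-\Lambda),
\]
of lengths $k-d$ and $d+1$; the sequence $\xi_{22}$ is empty. With $M=\operatorname{diag}(1,\mu)$, the construction in Proposition~\ref{prop:reduction} produces an integer matrix $L$ with this array in polynomial time. Set $\gamma:=\prod_t(s+\lambda_t)$ and $\beta:=\mu\gamma$, so that $\deg\beta=\nu^\star-1$.

Suppose that a cover exists. Then $\gamma$ has a monic factor $\pi$ of degree $d$ whose coefficient $\pi_{d-1}$ equals $\Lambda$. By the recurrence \eqref{eq:recurrence}, $\pi$ fits the single sequence $\xi_{21}$ and $\gamma/\pi$ fits $\xi_{12}$. Hence $\gamma$ fits $\xi$.

Conversely, let $\gamma$ fit $\xi$, with $F$ of size $k$. By the Cayley--Hamilton theorem, $H_1F^lg_1=0$ for all $l$. The first nonzero entries of $\xi_{21}$ and $\xi_{12}$ show that the cyclic subspaces of $g_1$ and $H_1$ have dimensions at least $d$ and $k-d$. They annihilate each other, so the first has dimension exactly $d$. The characteristic polynomial $\pi$ of $F$ on it divides $\gamma$, and
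\[
    0=H_2\pi(F)g_1=\pi_{d-1}-\Lambda.
\]
Thus $d$ of the $\lambda_t$ sum to $\Lambda$.
\end{proof}

\subsection{Joint Gain Selection}

For a scalar observer, each cancelled mode removes one forced pole. In a shared observer, a mode cancelled in one functional may persist in another, so the gains must be coordinated. Write $\mu_{\boldsymbol\alpha}$ and $\nu^\star_{\boldsymbol\alpha}$ to show the dependence on the gains. Let $r:=\max_ir_i$, and let $\nu_{\rm opt}$ be the least order of a shared observer over all positive gains and all poles.

\begin{theorem}\longthmtitle{Approximate gain selection}
\label{thm:gains}
\leavevmode
\begin{enumerate}
\item For rational plant and constraint data, one can compute in polynomial time positive algebraic gains $\hat{\boldsymbol\alpha}$ with
\begin{align*}
    \deg\mu_{\hat{\boldsymbol\alpha}}&\leq(r+1)\min_{\boldsymbol\alpha}\deg\mu_{\boldsymbol\alpha},\\
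    \nu^\star_{\hat{\boldsymbol\alpha}}&\leq(r+1)\,\nu_{\rm opt}+K.
\end{align*}
\item For each $r\geq1$, any $(r+1)$-uniform hypergraph with $p\geq1$ edges can be converted in polynomial time into a system with $\kappa_C=0$, $D=I_p$, and all $r_i=r$, for which $\nu_{\rm opt}$ and $\min_{\boldsymbol\alpha}\deg\mu_{\boldsymbol\alpha}$ both equal the minimum size of a vertex cover.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $c_i:=f_i^\top V$. The space $\mathcal W$ is the $A_\U$-invariant row space generated by the rows $c_i\phi_i(A_\U)$. For each real negative eigenvalue $\zeta$ of $A_\U$, let $\Pi_\zeta$ be the spectral projector, and put $\Pi_*:=I-\sum_\zeta\Pi_\zeta$. These projectors are polynomials in $A_\U$, so $\mathcal W$ is the direct sum of $\mathcal W\Pi_*$ and the spaces $\mathcal W\Pi_\zeta$.

On a spectral subspace, a factor of $\phi_i$ with no root in the corresponding spectrum has an inverse that is a polynomial in $A_\U$. Hence $d_*:=\dim\mathcal W\Pi_*$ does not depend on the gains. For the same reason, $\mathcal W\Pi_\zeta$ is spanned by the rows
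\[
    c_{i\zeta l}:=c_i\Pi_\zeta(A_\U-\zeta I)^l
\]
for which $l$ is at least the multiplicity of $\zeta$ in $\phi_i$.

Let $\mathcal E$ be the set of triples $(i,\zeta,l)$ with $l<\dim\U$. For $\mathcal T\subseteq\mathcal E$, let $\Delta(\mathcal T)$ be the dimension of the invariant row space generated by the corresponding rows. As the dimension of a sum of subspaces, $\Delta$ is monotone and submodular. It is a sum over $\zeta$ of ranks over $\mathbb Q(\zeta)$, so it can be evaluated in polynomial time.

Call $\mathcal T$ \emph{feasible} if, for each $i$, it omits at most $r_i$ triples with first entry $i$. Every gain choice gives a feasible set with $\deg\mu=d_*+\Delta(\mathcal T)$. Conversely, given a feasible set, let $m_{i\zeta}$ be the least $l$ with $(i,\zeta,l)\in\mathcal T$, or $\dim\U$ if there is none. Then $\sum_\zeta m_{i\zeta}\leq r_i$. Give constraint $i$ the gain $-\zeta$ with multiplicity $m_{i\zeta}$, and set its remaining gains to $1$. These gains satisfy $\deg\mu\leq d_*+\Delta(\mathcal T)$.

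We now use the rounding method of Iwata and Nagano \cite{Iwata09}. The Lov\'asz extension
\[
    \hat\Delta(\psi):=\int_0^1\Delta(\{e\in\mathcal E:\psi_e\geq t\})\,dt
\]
is convex and piecewise linear \cite{Lovasz83}. It can be minimized exactly over an explicitly given rational polytope in polynomial time \cite{GLS88}. Minimize it subject to
\begin{equation}
    \psi\in[0,1]^{\mathcal E},\quad
    \textstyle\sum_{\zeta,l}(1-\psi_{i\zeta l})\leq r_i\ \text{ for all }i,
    \label{eq:lp}
\end{equation}
and set $\hat{\mathcal T}:=\{e:\psi_e\geq1/(r+1)\}$. Each omitted triple has $1-\psi_e>r/(r+1)\geq r_i/(r_i+1)$, so $\hat{\mathcal T}$ is feasible. Indicator vectors of feasible sets satisfy \eqref{eq:lp}. Together with monotonicity, this gives
\[
    \frac{\Delta(\hat{\mathcal T})}{r+1}\leq\hat\Delta(\psi)\leq\min_{\boldsymbol\alpha}\deg\mu_{\boldsymbol\alpha}-d_*.
\]
The gains obtained from $\hat{\mathcal T}$ satisfy the first bound. The second follows from \eqref{eq:compare} and $\min_{\boldsymbol\alpha}\deg\mu_{\boldsymbol\alpha}\leq\nu_{\rm opt}$.

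For part~2, let the vertices be $1,\ldots,k$ and the edges $\Omega_1,\ldots,\Omega_p$. For each vertex $v$, take an unmeasured state with $\dot x_v=-vx_v$. For each edge $i$, take a chain $\bar x_i^{(r)}=u_i$ with all $r$ states measured, and set
\[
    h_i:=1+\bar x_i+\textstyle\sum_{v\in\Omega_i}x_v.
\]
Then $\kappa_C=0$, $r_i=r$, and $D=I_p$. By Theorem~\ref{thm:main}, the least order for given gains is $\deg\mu_{\boldsymbol\alpha}$. This degree counts the vertices $v$ such that $\phi_i(-v)\neq0$ for some edge $\Omega_i\ni v$. Since $\phi_i$ has only $r$ roots, these vertices meet every edge. Conversely, given a vertex cover, choose one of its vertices in each edge and use the other $r$ vertices of that edge as its gains. Only vertices of the cover are then counted.
\end{proof}

Under the Unique Games Conjecture, vertex cover in $k$-uniform hypergraphs is NP-hard to approximate within $k-\epsilon$, for all $k\geq2$ and $\epsilon>0$ \cite{Khot08}. Under that conjecture, the ratio $r+1$ is therefore optimal unless $\mathrm P=\mathrm{NP}$, even when $K=0$. Recent preprints establish this hardness without the conjecture for $k\geq4$ \cite{Karthik26} and $k=2$ \cite{OpenAI26}, which covers every $r\neq2$.

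Algorithm~\ref{alg:codesign} collects the design steps. The polynomial-time claim concerns its first two steps.

\begin{algorithm}[t]
\caption{Gain selection and shared-observer design}
\label{alg:codesign}
\begin{algorithmic}[1]
\State Compute $V$, $A_\U$, and the indices $\kappa_j$.
\State Minimize $\hat\Delta$ over \eqref{eq:lp}, round at $1/(r+1)$, and read off the gains.
\State Compute $\sigma_i$, $M$, $\mu$, $\nu^\star$, and the array \eqref{eq:array}.
\State Choose a monic $\gamma$ of degree $\nu^\star-\deg\mu$, with a real root if the indices are exceptional. The error converges if $\mu\gamma$ is Hurwitz.
\State Fit the array by Proposition~\ref{prop:upper} and build the observer by Proposition~\ref{prop:reduction}.
\end{algorithmic}
\end{algorithm}

\section{Two-Constraint Example}
\label{sec:example}

This section shows the real-pole exception in a small safety filter and removes it by changing one gain.

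Take $y=(x_1,x_4)$ and
\begin{align*}
    \dot x_1&=x_2,& \dot x_2&=x_3,& \dot x_3&=u_1,\\
    \dot x_4&=x_5,& \dot x_5&=u_2,& \dot x_6&=-x_6+u_1.
\end{align*}
The state $x_6$ is unobservable, and $(\kappa_1,\kappa_2)=(2,1)$. The constraints $h_1=x_5+1$ and $h_2=x_1+x_6+1$ have relative degree one, and $D$ is invertible.

For Design~1, use the gains $1$ and $2$. Then $z_1=x_5$ and $z_2=2x_1+x_2+x_6$, so $\mu=s+1$ and $(\sigma_1,\sigma_2)=(0,1)$. The bank of \cite{MMA26} has four states, whereas $\nu^\star=3$. At $\theta^\star=1$, we have $a=b=1$, and (C1) and (R1) hold. The indices are thus exceptional.

With $v_1$ and $v_2$ the third and fifth coordinate vectors, the array is $\xi_{11}=(0,0)$ and $\xi_{12}=\xi_{21}=(1)$. This is the matching array in Proposition~\ref{prop:lower}. The least order is therefore three, and $(s+1)\gamma$ is realizable at that order exactly when the quadratic $\gamma$ has real roots. For $\gamma=(s+2)^2$, an observer is
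\begin{align*}
    \dot\eta_1&=-2\eta_1-4y_2+u_2,& \hat z_1&=\eta_1+2y_2,\\
    \dot\eta_2&=-\eta_2+y_1+2u_1,& \hat z_2&=\eta_2-\eta_3+5y_1,\\
    \dot\eta_3&=-2\eta_3+8y_1+u_1.
\end{align*}
Its states estimate $x_5-2x_4$, $x_1-x_2+x_3+x_6$, and $4x_1-2x_2+x_3$.

For Design~2, set both gains to $1$. Then $z_2=x_1+x_2$ and $\mu=1$. The threshold is still three, but the indices are no longer exceptional, and every monic cubic is realizable.

\section{Conclusion}

For linear systems with affine constraints, this paper extended unobservable-factor allocation from scalar to shared linear observers. The polynomials realizable for all functionals with a given unobservable part are described exactly by a divisibility condition, an order threshold, and a parity condition. One order below the threshold, realizability for given functionals is NP-hard to decide. Joint gain selection approximates the least number of forced poles within $r+1$. We have not determined the least order at which all free poles can be assigned for an individual $L$ when $p,q\geq2$, and nonlinear plants remain to be treated.

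\end{document}
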